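# Tight Bounds on the Number of Features for Bandwidth-Insensitive Maximum Correntropy Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Maximum correntropy feature selection reconstructs the data linearly from a few features and scores the result with a Gaussian kernel whose bandwidth must be tuned. We determine how many features one reconstruction needs in order to perform well throughout a range of bandwidths. The requirement is that, at every $\sigma\in[\sigma_{\min},\sigma_{\max}]$, its average correntropy is at most $\varepsilon$ below that of the best $K$-dimensional subspace for that $\sigma$. For sufficiently small $\varepsilon$ and $L=2\ln(\sigma_{\max}/\sigma_{\min})\ge1$, the worst-case number of features over all data sets is**
$$\Theta\Big(\frac K\varepsilon\,\min\Big\{L+\sqrt{L\ln(1/\varepsilon)},\ \frac1\varepsilon\Big\}\Big).$$
**As $\varepsilon\to0$, the number is asymptotic to $K/(e\varepsilon)$ for one bandwidth and to $K/(4e\varepsilon^2)$ for all bandwidths. The lower bounds hold regardless of computing time. The extra cost comes from sharing the reconstruction matrix: if it may be refitted at each bandwidth, one set of at most $4K/\varepsilon$ features suffices.**

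***Index Terms*— Feature selection, maximum correntropy criterion (MCC), kernel bandwidth, column subset selection, lower bounds.**

## I. Introduction

Unsupervised feature selection keeps a few coordinates of high-dimensional data and discards the rest. A common approach prefers the coordinates from which the data can be reconstructed linearly [3], [4]. Since squared error is sensitive to outliers, Zhou *et al.* [1] measured the reconstruction by correntropy [2] and obtained the GLoRSS method.

Correntropy depends on a bandwidth $\sigma$, which decides how large a residual must be before its sample is treated as an outlier. In [1], $\sigma$ is tied to the current residual through a constant chosen by grid search. The authors report that the clustering scores change little with this constant on four of their six data sets.

This observation raises a question about the reconstruction model itself. Could a better objective, solver or bandwidth rule return one sparse reconstruction that is nearly optimal over a whole range of bandwidths? We show how far such a guarantee can go in the worst case. Here, nearly optimal means that the average correntropy is at most a small $\varepsilon$ below that of the best $K$-dimensional subspace at each bandwidth.

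Our contributions are the following.

1) We construct data on which every such linear reconstruction needs many features. Even the range $[\sigma,2\sigma]$ costs a factor of order $\sqrt{\ln(1/\varepsilon)}$ more than a single bandwidth.
2) We prove an upper bound that matches up to an absolute constant whenever $\sigma_{\max}/\sigma_{\min}\ge\sqrt e$.
3) We find the leading constants as $\varepsilon\to0$ for a single bandwidth and for all bandwidths.
4) We show that the feature set alone can be chosen without tuning, at a constant-factor cost. Given a lower limit on $\sigma$, it can be computed in polynomially many arithmetic operations.

Section II reviews earlier work, and Section III states the main results. Section IV describes the constructions, Section V gives the algorithm, and Section VI concludes. The proofs are in the appendices. Table I lists the notation.

**TABLE I. Notation**

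| Notation | Description |
|---|---|
| $n$, $d$ | Numbers of samples and features |
| $\kappa$ | Number of selected features |
| $K$ | Dimension of the benchmark subspace |
| $\lambda$ | $1/(2\sigma^2)$ |
| $L$ | $2\ln(\sigma_{\max}/\sigma_{\min})$ |
| $A_S$ | Rows of $A$ indexed by $S$ |
| $P_V$ | Orthogonal projector onto the subspace $V$ |

## II. Related Works

Let $X=[\mathbf p_1,\dots,\mathbf p_n]^\top\in\mathbb R^{n\times d}$. Minimizing $\|X-XWH\|_F^2$ over selection matrices $W$ and arbitrary $H$ is the column subset selection problem. Deshpande and Vempala [5] showed that $\Omega(K/\varepsilon)$ columns can be necessary to come within a factor $1+\varepsilon$ of the best rank-$K$ approximation $X_K$. Boutsidis *et al.* [6] attained this order. Guruswami and Sinop [7] proved that, for $\kappa\ge K$, some selection of at most $\kappa$ columns satisfies
$$\min_H\|X-XWH\|_F^2\le\frac{\kappa+1}{\kappa+1-K}\|X-X_K\|_F^2. \tag{1}$$
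The order $K/\varepsilon$ also governs sparse linear encoders [8] and active regression [9]. These results concern one quadratic objective. Our upper bound for a single bandwidth is a direct consequence of (1) and the half-quadratic inequality used in [1].

Hardt and Moitra [10] studied algorithms and hardness for subspace recovery with outliers. Bhaskara and Kumar [11] gave bicriteria approximations for a prescribed number of outliers, using subspaces spanned by samples. Neither work restricts the features that the reconstruction may read.

Solutions that serve many concave costs at once have been studied in network design [12]. We know of no earlier bounds for feature selection that hold simultaneously over a range of bandwidths.

## III. Bandwidth-Insensitive Reconstruction

### A. Problem Formulation

For $B\in\mathbb R^{d\times d}$, the average correntropy of the reconstruction $XB$ is
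$$C_B(\lambda)=\frac1n\sum_{i=1}^n\exp\big(-\lambda\|\mathbf p_i^\top-\mathbf p_i^\top B\|^2\big).$$
We call $B$ a *$\kappa$-feature model* if it has at most $\kappa$ nonzero rows. These are exactly the products $WH$ in which $W$ selects at most $\kappa$ features, as in [1, Eq. (6)]. They also include every product feasible for the relaxation [1, Eq. (7)]. We evaluate only the correntropy term, although any regularizer may be used to find $B$.

For a subspace $V$, write $C_V=C_{P_V}$. The benchmark and the regret are
$$C^*(\lambda)=\max_{\dim V\le K}C_V(\lambda),\qquad \mathrm{Reg}_B(\lambda)=C^*(\lambda)-C_B(\lambda).$$
Thus $C^*(\lambda)$ is the largest value attainable by any $WH$ with $W\in\mathbb R^{d\times K}$. It is continuous and nonincreasing. We denote a maximizing subspace by $V_\lambda$.

After rescaling the data, a bandwidth range becomes $\Lambda_L=[e^{-L},1]$. We also set $\Lambda_\infty=(0,\infty)$. Let $\kappa^*(K,\varepsilon,L)$ be the least $\kappa$ such that every finite data set, in every dimension, has a $\kappa$-feature model with
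$$\mathrm{Reg}_B(\lambda)\le\varepsilon\quad\text{for all }\lambda\in\Lambda_L .$$

### B. Main Results

Put
$$N(\varepsilon,L)=\min\big\{L+\sqrt{L\ln(1/\varepsilon)},\ 1/\varepsilon\big\}.$$

*Theorem 1 (Cost of a Bandwidth Range): There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for all $K\ge1$, $1\le L\le\infty$ and $0<\varepsilon\le\varepsilon_0$,*
$$c_1\frac K\varepsilon N(\varepsilon,L)\le\kappa^*(K,\varepsilon,L)\le c_2\frac K\varepsilon N(\varepsilon,L).$$

*Theorem 2 (Leading Constants): As $\varepsilon\to0$, uniformly in $K\ge1$,*
$$\kappa^*(K,\varepsilon,0)=(1+o(1))\frac K{e\varepsilon},\qquad \kappa^*(K,\varepsilon,\infty)=(1+o(1))\frac K{4e\varepsilon^2}.$$

The lower bounds apply to every linear reconstruction from $\kappa$ features, including features chosen by GLoRSS with any bandwidth rule. They concern worst-case correntropy, so they do not contradict the clustering experiments of [1].

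## IV. The Hard Data and the Matching Models

### A. A Mixture That Forces Many Features

The hard data consist of isotropic background noise and $J$ further components. Each component carries a signal in its own $K$-dimensional subspace, and that signal matters most at its own bandwidth. A tuned model fits one signal at a time. A single model must fit all of them, and doing so from $\kappa$ features amplifies the background noise by a relative amount of order $JK/\kappa$.

Define the increasing function $\psi(u)=1-(1+2u)^{-1/2}$, which satisfies $\psi(u)\sim u$ as $u\to0$.

*Lemma 1 (Hard Data): Fix $J,K,\kappa\ge1$, $\eta>0$ and a finite set of positive test values $\lambda$. For $0\le j\le J$, let $\alpha_j,a_j\ge0$ and $t_j>0$, with $\sum_j\alpha_j=1$ and $a_0=0$. Put $\gamma_j(\lambda)=\alpha_ja_j\lambda e^{-\lambda t_j}$. There is a finite data set on which every $\kappa$-feature model $B$ has associated numbers $h,x_1,\dots,x_J\ge0$ and $x_0=0$ such that*
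$$\sqrt{\frac{\kappa h}{JK}}+\max_j\sqrt{x_j}\ge1-\eta, \tag{2}$$
*and, for all $0\le j\le J$ and all test values $\lambda$,*
$$\mathrm{Reg}_B(\lambda)\ge\alpha_je^{-\lambda t_j}\psi\big(\lambda(a_jx_j+t_jh)\big)-\sum_{l\ne j}\gamma_l(\lambda)-\eta. \tag{3}$$

Here $x_j$ measures the error on signal $j$, and $h$ measures the noise amplification. The sum in (3) bounds the credit that $B$ earns by fitting the other signals. Blocks of nearly duplicated features already appear in the quadratic lower bounds [5]–[7]. The additional task here is to fit many components into the range while keeping this credit small.

### B. One Subspace for the Whole Range

*Lemma 2 (Common Subspace): For $1\le L\le\infty$ and $0<\varepsilon\le1/2$, every data set has a subspace $U$ of dimension $O(KN(\varepsilon,L))$ with $C_U\ge C^*-\varepsilon$ on $\Lambda_L$.*

The proof starts with $O(1/\varepsilon)$ subspaces and repeatedly shrinks the family. Each round first adds a few subspaces to create a surplus over the benchmark. It then spends the surplus to delete a constant fraction of the family. Log-convexity allows the deletion to be checked at only a few bandwidths. We use the classical square-root count for piecewise linear approximation of convex functions [13] and vertex rounding in the style of [14].

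### C. From a Subspace to Features

*Lemma 3 (Simultaneous Noise Control): For every integer $r\ge1$ and $0<\delta<1$, there is $c=c(r,\delta)$ with the following property. Let $1\le m\le s$ be integers, let $\dim U\le m$, and put $D_i=\mathrm{dist}(\mathbf p_i,U)^2$. Given probability vectors $\pi^1,\dots,\pi^r$ on the samples, some model $B$ with at most $s+cm$ features has squared residuals $D_i(1+\xi_i)$, where $\xi_i\ge0$ and*
$$\sum_i\pi^g_i\xi_i\le\frac{(1+\delta)m+c}{s},\qquad g=1,\dots,r.$$

As in [6], we follow deterministic sparsification by random sampling. A variance estimate gives the leading constant for all $r$ weightings at once.

With $\omega(t)=te^{-t}\le1/e$, convexity of the exponential shows that this model satisfies
$$C_U(\lambda)-C_B(\lambda)\le\frac1n\sum_i\omega(\lambda D_i)\,\xi_i. \tag{4}$$

## V. Selecting Features Without Tuning

Algorithm 1 needs only an upper limit $\bar\lambda$ on $\lambda$. Its weights are a regularized form of Tyler's weights [15], computed by monotone reweighting in the spirit of [16]. Its selection step is a one-sided version of the barrier method [17]. Spectral guarantees of the same order follow from [18].

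**Algorithm 1** Bandwidth-Free Feature Selection

1. **Input:** $X$, an integer $1\le\kappa<d$, a limit $\bar\lambda>0$ and a parameter $1\le b\le(\kappa+1)/2$.
2. Set $\delta=1/(5\bar\lambda)$, $c=1.2b$ and $w_i=1/(\|\mathbf p_i\|^2+\delta)$. Maintain
$$M=\frac{I}{20d}+\frac bn\sum_iw_i\mathbf p_i\mathbf p_i^\top,\qquad\rho_i=\mathbf p_i^\top(I+M)^{-1}\mathbf p_i .$$
3. **While** some $i$ has $w_i(\rho_i+\delta)<1$, multiply that $w_i$ by $1.1$.
4. Set $T=\{1,\dots,d\}$. **For** $k=1,\dots,\kappa$, form $\Theta=\big((M^{-1})_{TT}+(1-k/c)I\big)^{-1}$ and delete from $T$ an index maximizing $(\Theta^2)_{jj}/\Theta_{jj}$.
5. **Output:** $S=T^c$ and the model $B_0$ whose rows in $S$ are $M_{SS}^{-1}M_S$ and whose other rows are zero.

*Theorem 3 (Features Without Tuning): Algorithm 1 uses a number of arithmetic operations polynomial in $n$, $d$ and $\ln(2+\bar\lambda\max_i\|\mathbf p_i\|^2)$.*

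*(a) Let $b=(\kappa+1)/2$. For every $K$ and every $0<\lambda\le\bar\lambda$, the model $B_0P_{V_\lambda}$ has regret at most $4K/(\kappa+1)$ at $\lambda$.*

*(b) Let $\kappa+1\ge4K$ and $b=\frac12\sqrt{K(\kappa+1)}$. The single model $B_0M(I+M)^{-1}$ has regret at most $3\sqrt{K/(\kappa+1)}$ at every $0<\lambda\le\bar\lambda$.*

*(c) Let $0<\varepsilon<1$. Suppose that one feature set must support, for each $\lambda>0$, some model with regret at most $\varepsilon$ at $\lambda$. The worst-case size required lies between $K(\lceil1/\varepsilon\rceil-1)$ and $4K/\varepsilon$.*

Part (a) computes the features, but it does not compute $V_\lambda$. Part (b) computes the whole model.

## VI. Conclusion

We have determined the worst-case number of features needed for one linear reconstruction to be $\varepsilon$-optimal in correntropy over a bandwidth range, for small $\varepsilon$ and $L\ge1$. The cost rises from about $K/(e\varepsilon)$ for one bandwidth to about $K/(4e\varepsilon^2)$ for all bandwidths. The quadratic cost needs both the restriction to selected features and a shared reconstruction. Removing either one restores the order $K/\varepsilon$. We leave open whether the bound of Theorem 1 can be attained in polynomial time for intermediate ranges.

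## Appendix A. Lower Bounds

Auxiliary symbols are local to each proof.

### A. Proof of Lemma 1

Let $m=JK$, and let $d$ be a large multiple of $m$. Split the features into $m$ equal blocks, and let the columns of $U\in\mathbb R^{d\times m}$ be their normalized indicator vectors. Write $U=[U_1,\dots,U_J]$ with $K$ columns in each part, and set $U_0=0$. We first work with the mixture
$$\sum_{j=0}^J\alpha_j\,\mathcal N(0,\Sigma_j),\qquad\Sigma_j=\frac{a_j}KU_jU_j^\top+\frac{t_j}dI .$$
Let $S$ be a set of size $\kappa$ containing the indices of the nonzero rows of $B$. Define
$$A=I-B,\qquad x_j=\|U_j^\top A\|_F^2/K,\qquad h=\|A_S\|_F^2/d .$$

The rows of $A$ outside $S$ are those of $I$, and every row of $U$ has squared norm $m/d$. Two applications of Cauchy–Schwarz give
$$m\max_j\sqrt{x_j}\ge\mathrm{Tr}(U^\top AU)\ge m-\frac{\kappa m}d-\sqrt{\frac{\kappa m}d}\sqrt{dh}.$$
This proves (2) when $d\ge\kappa/\eta$.

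On component $j$, the correntropy of $B$ is $\det(I+2\lambda A^\top\Sigma_jA)^{-1/2}$. We have $A^\top A=P+A_S^\top A_S$, where $P$ is a projector of rank $d-\kappa$. With $\theta=2\lambda t_j/d$, the matrix in the determinant is therefore $I+\theta P+Z$, where $Z\succeq0$ and $\mathrm{Tr}\,Z=2\lambda(a_jx_j+t_jh)$. Moreover,
$$\det(I+\theta P+Z)\ge(1+\theta)^{d-\kappa}\Big(1+\frac{\mathrm{Tr}\,Z}{1+\theta}\Big)\ge(1+\theta)^{d-\kappa-1}(1+\mathrm{Tr}\,Z).$$
As $d\to\infty$, the correntropy of $B$ on component $j$ is thus at most
$$e^{-\lambda t_j}\big[1-\psi(\lambda(a_jx_j+t_jh))\big]+o(1),$$
uniformly in $B$.

Now project onto the range of $U_j$. The mean squared residual is at most $t_j$ on component $j$ and at most $t_l+a_l$ on component $l$. By Jensen's inequality, the respective correntropies are at least $e^{-\lambda t_j}$ and $e^{-\lambda t_l}(1-\lambda a_l)$. Subtracting gives (3) for the mixture, with $\eta/2$ in place of $\eta$, when $d$ is large.

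Finally, for every matrix $B$,
$$C_B(\lambda)=\int_0^\infty\lambda e^{-\lambda t}\Pr\big(\|(I-B)^\top\mathbf p\|^2\le t\big)\,dt .$$
For fixed $d$, sublevel sets of quadratic forms have finite VC dimension, so their empirical probabilities converge uniformly [19]. Hence some finite sample approximates every $C_B(\lambda)$, and therefore $C^*(\lambda)$, within $\eta/4$. ∎

### B. Lower Bound in Theorem 1

By monotonicity in $L$, we may assume $L\le1/\varepsilon$. Let $\ell=\ln(1/\varepsilon)$. Put $q=1+\ell/(4L)$ if $L\le\ell$, and $q=1$ otherwise. Set
$$J=\min\big\{\lfloor L\sqrt q/12\rfloor,\ \lfloor1/(60\varepsilon)\rfloor\big\}.$$
Since $L\sqrt q\ge\max\{L,\sqrt{L\ell}/2\}$, we have $J=\Omega(N(\varepsilon,L))$ for small $\varepsilon$.

The test values are $\lambda_j=e^{-12j/\sqrt q}\in\Lambda_L$ for $0\le j\le J$. Let $\Gamma(\lambda)=10\varepsilon\lambda^{1-q}$, and for $j\ge1$ take
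$$\alpha_j=e^q\,\Gamma(\lambda_j),\qquad a_j=1/\lambda_j,\qquad t_j=q/\lambda_j .$$
If $q=1$, these weights sum to $10e\varepsilon J<1/2$. Otherwise $J\le\ell$, and they sum to at most
$$10e\varepsilon Je^{(q-1)(L+1)}\le10e\ell\sqrt\varepsilon<1/2$$
for small $\varepsilon$. Give the remaining weight $\alpha_0\ge1/2$ to the background, and set $t_0=1$ and $\eta=\varepsilon/10$.

For $l\ge1$ and $y=\ln(\lambda/\lambda_l)$, substitution gives
$$\gamma_l(\lambda)=\Gamma(\lambda)\exp\big(-q(e^y-1-y)\big).$$
Because $e^y-1-y\ge\frac13\min\{y^2,|y|\}$, we get $\gamma_l(\lambda_j)\le\Gamma(\lambda_j)e^{-4|l-j|}$. Consequently
$$\sum_{l\ne j}\gamma_l(\lambda_j)\le0.04\,\Gamma(\lambda_j),\qquad0\le j\le J .$$

Suppose that $B$ has regret at most $\varepsilon$ at all test values. For $j\ge1$, inequality (3) gives
$$1.1\varepsilon\ge\Gamma(\lambda_j)\big(\psi(x_j)-0.04\big).$$
Since $\Gamma(\lambda_j)\ge10\varepsilon$ and $\psi(1/4)>0.18$, every $x_j$ is below $1/4$. Then (2) gives $h\ge0.16JK/\kappa$.

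For $j=0$, inequality (3) gives $\psi(h)/(2e)\le1.5\varepsilon$, so $h\le9\varepsilon$ for small $\varepsilon$. Therefore $\kappa\ge JK/(60\varepsilon)$. ∎

### C. Lower Bounds in Theorem 2

Fix $K$, a small $\varepsilon$ and a number $\kappa$ that suffices for every data set. We apply Lemma 1 with $\eta=1/R$ and let $R\to\infty$.

For $L=0$, take $J=1$, $\alpha_1=t_1=1$, $a_1=R$ and $\lambda=1$. Then (3) gives $\psi(Rx_1+h)\le e(\varepsilon+\eta)$. Thus $x_1\to0$, and (2) yields
$$\kappa\ge K/\psi^{-1}(e\varepsilon).$$

For $L=\infty$, take $J=\lceil1/(2\varepsilon)\rceil-1$, $\alpha_0=1/2$ and $t_0=\lambda_0=1$. For $j\ge1$, take $\alpha_j=1/(2J)>\varepsilon$ and
$$\lambda_j=R^{-2j},\qquad a_j=R^{2j+1},\qquad t_j=R^{2j-1}. \tag{5}$$
Then $\gamma_l(\lambda_j)\to0$ whenever $l\ne j$. For $j\ge1$, inequality (3) keeps $\psi(Rx_j)$ bounded away from $1$, so $x_j\to0$. For $j=0$, it gives $\limsup\psi(h)\le2e\varepsilon$. By (2),
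$$\kappa\ge JK/\psi^{-1}(2e\varepsilon).$$
Both claims follow from $\psi^{-1}(u)\sim u$. ∎

## Appendix B. Proof of Lemma 2

### A. Reduction to a Covering Problem

For a measurable set $E\subseteq\{1,\dots,n\}\times[0,\infty)$, define its *profile*
$$\mu_\lambda(E)=\frac1n\sum_i\int_{\{t:(i,t)\in E\}}\lambda e^{-\lambda t}\,dt .$$
Every profile $g$ is at most $1$. Unless $g\equiv0$, the function $\ln(g(\lambda)/\lambda)$ is the logarithm of a Laplace transform. It is therefore smooth, convex and nonincreasing.

Let $E_V=\{(i,t):t\ge\mathrm{dist}(\mathbf p_i,V)^2\}$, so that $\mu_\lambda(E_V)=C_V(\lambda)$. For a family $\mathcal F$ of subspaces of dimension at most $K$, let $E_{\mathcal F}=\bigcup_{V\in\mathcal F}E_V$. Call $\mathcal F$ a *$\delta$-cover* if $\mu_\lambda(E_{\mathcal F})\ge C^*(\lambda)-\delta$ on $\Lambda_L$. The span $U$ of a $\delta$-cover satisfies $C_U\ge C^*-\delta$, so it suffices to find a small $\varepsilon$-cover.

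There is always a $\delta$-cover of size at most $1/\delta$. Indeed, for each integer $1\le j\le1/\delta$, the nonempty sets among
$$\{V:\dim V\le K,\ C_V(\lambda)\ge j\delta\},\qquad\lambda\in\Lambda_L,$$
are compact and nested. If there are any, choose a common member. These members form the cover. This settles $L=\infty$, and from now on $L$ is finite.

### B. Three Consequences of Convexity

Fix $0<\eta<1$. The following claims hold with an integer $k=O\big(L+\sqrt{L\ln(1/\eta)}\big)$.

*Claim 1: Let $\phi:[e^{-L-1},1]\to[\ln\eta-1,L+1]$ be convex and nonincreasing. Then $\Lambda_L$ splits into at most $k$ intervals, on each of which $\phi$ is within $1$ of its chord and of every supporting line at an interior point.*

Split $\Lambda_L$ into the $\lceil L\rceil$ pieces $[b,\min\{eb,1\}]$ with $b=e^{-L},e^{1-L},\dots$. Put $\Delta_b=\phi(b/e)-\phi(b)$. On the piece starting at $b$, the slopes lie between $-\Delta_b/(b-b/e)$ and $0$. Hence the length of the piece times the width of this slope range is at most $e\Delta_b$.

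Cut both the piece and the slope range into $\lfloor\sqrt{e\Delta_b}\rfloor+1$ equal parts. This produces at most $2\sqrt{e\Delta_b}+2$ intervals. On each, the length times the variation of the interior slopes is at most $1$, which gives the required approximations. Since $\sum_b\Delta_b\le L+2+\ln(1/\eta)$, Cauchy–Schwarz bounds the total number of intervals by $k$.

*Claim 2: Let $G(\lambda)=\max_{\dim V\le K}\mu_\lambda(E_V\setminus E_{\mathcal F})$. One can add at most $k$ subspaces to $\mathcal F$ so that $\mu_\lambda(E_{\mathcal F})$ increases by at least $G(\lambda)/e-\eta$ throughout $\Lambda_L$.*

Apply Claim 1 to $\phi=\ln(\max\{G,\eta\}/\lambda)$, and let $x$ be the midpoint of one of the intervals. If $G(x)\ge\eta$, add a subspace $V$ attaining $G(x)$, and let $g$ be the profile of $E_V\setminus E_{\mathcal F}$ for the original family. The tangent of $\ln(g/\lambda)$ at $x$ lies below this function and supports $\phi$. Hence $g\ge G/e$ on the interval. If $G(x)<\eta$, the same argument with $\ln(\eta/\lambda)$ gives $\eta\ge G/e$ there, and nothing needs to be added.

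*Claim 3: For every continuous $F\ge\eta$ on $\Lambda_L$, there is a set $T\subseteq\Lambda_L$ with $|T|\le4k$ such that every profile $g$ with $g\le F/e$ on $T$ satisfies $g\le F$ on $\Lambda_L$.*

Define $\chi=\ln(\min\{F/e,1\}/\lambda)$ on $\Lambda_L$, and put $\chi(e^{-L-1})=L+1$. Its greatest convex nonincreasing minorant is
$$\phi(x)=\min\{\theta\chi(u)+(1-\theta)\chi(v):\ \theta u+(1-\theta)v\le x\},$$
where $\theta\in[0,1]$ and $u,v\in\Lambda_L\cup\{e^{-L-1}\}$. Apply Claim 1 to $\phi$. For each of the at most $k+1$ endpoints, choose minimizing $u,v$ and put them into $T$ if they belong to $\Lambda_L$.

Suppose that a nonzero profile satisfies $g\le F/e$ on $T$. Since also $g\le1$, we have $\ln(g/\lambda)\le\chi$ at all the chosen points $u,v$. Convexity and monotonicity give $\ln(g/\lambda)\le\phi$ at all endpoints. Comparison with the chords then gives $\ln(g/\lambda)\le\phi+1\le\chi+1$ on $\Lambda_L$, as required.

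### C. Shrinking a Cover

Take a $\delta$-cover of size $M$ and apply Claim 2 three times. Let $\mathcal F$ and $G$ refer to the resulting family. The function $G$ can only decrease as subspaces are added, and $3/e>1$. Therefore
$$F(\lambda):=\mu_\lambda(E_{\mathcal F})-C^*(\lambda)+\delta+4\eta\ \ge\ G(\lambda)+\eta .$$
It follows that
$$\mu_\lambda(E_{\mathcal F}\setminus E_{V_\lambda})=\mu_\lambda(E_{\mathcal F})-C^*(\lambda)+\mu_\lambda(E_{V_\lambda}\setminus E_{\mathcal F})\le2F(\lambda). \tag{6}$$

Let $T$ be given by Claim 3. Partition $E_{\mathcal F}\setminus\bigcup_{\lambda\in T}E_{V_\lambda}$ into measurable sets $R_V\subseteq E_V$, one for each $V\in\mathcal F$. Consider the linear program
$$\max\sum_Vy_V\quad\text{s.t.}\quad0\le y_V\le1,\qquad\sum_Vy_V\,\mu_\lambda(R_V)\le F(\lambda)/3\quad(\lambda\in T).$$
By (6), the vector $y\equiv1/6$ is feasible. An optimal vertex has at most $|T|$ fractional coordinates, so at least $|\mathcal F|/6-4k$ of its coordinates equal $1$.

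Delete the corresponding subspaces, and then add $V_\lambda$ for all $\lambda\in T$. The part of $E_{\mathcal F}$ that is lost lies in the union of the deleted sets $R_V$. Its profile is at most $F/3\le F/e$ on $T$, and hence at most $F$ on $\Lambda_L$. We obtain a $(\delta+4\eta)$-cover of size at most
$$\tfrac56(M+3k)+8k\le\tfrac56M+11k .$$

Start with an $(\varepsilon/2)$-cover of size at most $2/\varepsilon$. Perform $r=\lceil6\ln(2/\varepsilon)\rceil$ rounds with $\eta=\varepsilon/(8r)$. The result is an $\varepsilon$-cover of size at most
$$66k+1=O\big(L+\sqrt{L\ln(1/\varepsilon)}\big).$$
Taking the smaller of this cover and the one of size at most $1/\varepsilon$ proves the lemma. ∎

## Appendix C. Upper Bounds

### A. Proof of Lemma 3

If $U=\{0\}$, take $B=0$. Otherwise we may assume $\dim U=m$. Let the columns of $Q\in\mathbb R^{d\times m}$ be an orthonormal basis of $U$, and denote the rows of $Q$ by $\mathbf v_j^\top$.

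Write $(I-P_U)\mathbf p_i=\sqrt{D_i}\,\mathbf z_i$, with $\mathbf z_i=0$ when $D_i=0$. If $Q^\top W=I$, the model $B=WQ^\top$ has squared residuals $D_i(1+\xi_i)$ with $\xi_i=\|W^\top\mathbf z_i\|^2$. Let $Z_g$ have rows $\sqrt{\pi_i^g}\,\mathbf z_i^\top$, and let $Z$ stack these $r$ matrices. Then $Z_gQ=0$ and $\|Z_g\|_F\le1$. We must bound $\|Z_gW\|_F^2$ for a row-sparse $W$.

*Initialization.* If $d\le4m$, then $W=Q$ proves the lemma. Otherwise we use the dual-set lemma [6, Lemma 3.6]. For $Q^\top Q=I_m$, any $Z$ with $d$ columns and $m<k\le d$, it gives a nonnegative diagonal matrix $\Omega$ with at most $k$ nonzero entries such that
$$Q^\top\Omega Q\succeq(1-\sqrt{m/k})^2I,\qquad\|Z\Omega^{1/2}\|_F\le\|Z\|_F .$$
With $k=4m$, the matrix $W=\Omega^{1/2}(Q^\top\Omega^{1/2})^\dagger$ satisfies $Q^\top W=I$ and $\|ZW\|_F^2\le4r$.

*Refinement step.* Given $W$ with $Q^\top W=I$, put $A=I-WQ^\top$. Draw $j_1,\dots,j_{s'}$ independently from a distribution $\nu$ that is positive wherever $\mathbf v_j\ne0$. With $\mathbf e_j$ the standard basis vectors, set
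$$W'=W+\frac1{s'}\sum_{t=1}^{s'}\frac{A\mathbf e_{j_t}\mathbf v_{j_t}^\top}{\nu_{j_t}}.$$
This adds at most $s'$ nonzero rows. Since $Q^\top A=0$ and $AQ=Q-W$, we have $Q^\top W'=I$ and $\mathbb EW'=Q$. Thus $Z_gW'$ is the average of $s'$ independent copies of $\bar Y=Y-\mathbb EY$, where
$$Y=\mathbf b_j\mathbf v_j^\top/\nu_j,\qquad\mathbf b_j=Z_gA\mathbf e_j,\qquad\sum_j\|\mathbf b_j\|^2=\|Z_g\|_F^2+\|Z_gW\|_F^2 .$$

Let $\zeta=\delta/8$. First refine with $\nu_j=\|\mathbf v_j\|^2/m$ and $s'=\lceil5rm/\zeta\rceil$. Then $\mathbb E\|ZW'\|_F^2\le5rm/s'\le\zeta$. Fix an outcome attaining this bound and call it $W$.

Refine once more with $s'=s$. Now $\sum_j\|\mathbf b_j\|^2\le1+\zeta$ for each $g$, so we can choose $\nu$ such that, for all $j$ and $g$,
$$\nu_j\ge(1-\zeta)\|\mathbf v_j\|^2/m\quad\text{and}\quad\nu_j\ge\zeta\|\mathbf b_j\|^2/(2r).$$
For an independent copy $Y'$ of $Y$, it follows that
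$$\mathbb E\|Y\|_F^2\le\frac{1+\zeta}{1-\zeta}m,\qquad\|Y\|_F^2\le\frac{2rm}{\zeta(1-\zeta)},$$
$$\mathbb E\langle Y,Y'\rangle^2\le\frac{4r^2}{\zeta^2}\sum_{j,l}\langle\mathbf v_j,\mathbf v_l\rangle^2=\frac{4r^2m}{\zeta^2}.$$
The last bound survives centering, because the covariance operator is dominated by the second-moment operator. By independence and $s\ge m$,
$$\mathrm{Var}\Big\|\sum_t\bar Y_t\Big\|_F^2=s\,\mathrm{Var}\|\bar Y\|_F^2+2s(s-1)\,\mathbb E\langle\bar Y,\bar Y'\rangle^2=O_{r,\delta}(s^2m).$$
Hence $s\|Z_gW'\|_F^2$ has mean at most $(1+\delta/2)m$ and variance $O_{r,\delta}(m)$. By Chebyshev's inequality and a union bound, some outcome makes all $r$ of these quantities at most
$$(1+\delta/2)m+O_{r,\delta}(\sqrt m)\le(1+\delta)m+c .$$
The number of nonzero rows is at most $4m+\lceil5rm/\zeta\rceil+s$. ∎

### B. Upper Bound in Theorem 1

Apply Lemma 2 with error $\varepsilon/2$ to obtain $U$ of dimension at most $m=O(KN(\varepsilon,L))$. Apply Lemma 3 with $r=1$, uniform weights, $\delta=1/2$ and $s$ a sufficiently large constant multiple of $m/\varepsilon$. By (4), $C_U-C_B\le\varepsilon/2$ at every bandwidth. ∎

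### C. Upper Bounds in Theorem 2

*One bandwidth.* Let $\lambda=1$ and $D_i=\mathrm{dist}(\mathbf p_i,V_1)^2$. Apply (1) to the matrix with rows $e^{-D_i/2}\mathbf p_i^\top$. Let $R_i$ be the squared residuals of the resulting model on the original data. Convexity gives
$$\mathrm{Reg}_B(1)\le\frac1n\sum_ie^{-D_i}(R_i-D_i)\le\frac K{\kappa+1-K}\cdot\frac1n\sum_i\omega(D_i)\le\frac K{e(\kappa+1-K)}.$$
Thus $K-1+\lceil K/(e\varepsilon)\rceil$ features suffice.

*All bandwidths.* Write $f_B(\tau)=C_B(e^{-\tau})$, and define $f_U$ and $f^*$ in the same way. Direct differentiation shows that $|f_U''|\le1$ and
$$f_U'(\tau)=\frac1n\sum_i\omega(D_ie^{-\tau})\in[0,1/e],\qquad D_i=\mathrm{dist}(\mathbf p_i,U)^2 .$$
Fix $0<\delta<1$. Below, $\varepsilon$ is small in terms of $\delta$ only. Choose $T\ge1$ such that
$$\exp(-te^{-T})-\exp(-te^T)\ge e\,\omega(t)-\delta\quad\text{for all }t\ge0. \tag{7}$$
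This is possible because $e\omega\le\delta$ outside a compact subset of $(0,\infty)$, on which the left side tends uniformly to $1$.

*Step 1: The steep region.* Let
$$\mathcal Z=\{\tau:f^*(\tau+1)-f^*(\tau)\ge\delta^2/2\}.$$
A $1$-separated subset of $\mathcal Z$ has at most $2/\delta^2$ points. Hence $\mathcal Z^+=\mathcal Z+[-T,T]$ is covered by that many intervals of length $2T+2$. Place a grid of spacing at most $\sqrt{\delta\varepsilon}$ on each interval, including its endpoints.

Let $U_0$ be spanned by optimal subspaces at the $O_\delta(\varepsilon^{-1/2})$ grid points, together with one subspace $V$ of dimension at most $K$ satisfying $f_V\ge\inf f^*$ everywhere. The latter exists by the nested compactness argument of Appendix B.

For any $V$ of dimension at most $K$, the difference $f_{U_0}-f_V$ is nonnegative on the grid, and its second derivative has absolute value at most $2$. Therefore
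$$f_{U_0}\ge f^*-\delta\varepsilon\quad\text{on }\mathcal Z^+. \tag{8}$$

*Step 2: The remaining bandwidths.* Note that $\limsup_{\tau\to-\infty}(f^*-f_{U_0})\le0$. Given $U_{j-1}$, let $\tau_j$ be the first point where $f^*-f_{U_{j-1}}=\varepsilon$, if there is one. Add an optimal subspace at $\tau_j$ to obtain $U_j$. The points $\tau_j$ increase, and by (8) they lie outside $\mathcal Z^+$.

Let $f$ equal $f_{U_j}$ from $\tau_j$ up to the next such point, with $\tau_0=-\infty$. This function is nondecreasing, takes values in $[0,1]$, and jumps by at least $\varepsilon$ at each $\tau_j$ with $j\ge1$. So the process stops after $J$ steps, where $\nu:=J\varepsilon\le1$. The final subspace $U$ satisfies $f_U\ge f^*-\varepsilon$ everywhere and $\dim U\le K(\nu+\delta)/\varepsilon$.

*Step 3: Selecting features.* Let $r=\lceil1/\delta\rceil$. Replicating every sample if necessary, sort the samples by their squared distance $D_i$ to $U$ and split them into $r$ equal consecutive groups. Apply Lemma 3 to the uniform distributions on these groups, with $s=\lceil K/(4e\varepsilon^2)\rceil$. The model uses $(1+o(1))K/(4e\varepsilon^2)$ features, and the mean of $\xi_i$ in each group is at most
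$$\gamma=4e\varepsilon(\nu+4\delta).$$

The sequence $\omega(D_ie^{-\tau})$ is unimodal and has total variation at most $2/e$. The average of its group maxima is therefore at most $f_U'(\tau)+\delta$. By (4) and Taylor's theorem,
$$f_B(\tau)\ge f_U(\tau-\gamma)-\gamma\delta-\gamma^2/2. \tag{9}$$

*Step 4: The regret.* Suppose that $\tau\notin\mathcal Z$. Let $V$ be optimal at $\tau$, and let $z=f_V'(\tau)$. Then
$$f^*(\tau+1)-f^*(\tau)\ge f_V(\tau+z)-f_V(\tau)\ge z^2/2,$$
so $z<\delta$. It follows that
$$f_U(\tau-\gamma)\ge f_V(\tau-\gamma)-\varepsilon\ge f^*(\tau)-\varepsilon-\gamma\delta-\gamma^2/2 .$$

Suppose instead that $\tau\in\mathcal Z$. Then $f=f_{U_j}$ on $[\tau-T,\tau+T]$ for a single $j$. It rises by at most $1-\nu$ there, because all the jumps occur elsewhere. By (7), $e f_{U_j}'(\tau)\le1-\nu+\delta$. Together with (8), this gives
$$f_U(\tau-\gamma)\ge f_{U_j}(\tau-\gamma)\ge f^*(\tau)-\delta\varepsilon-4\varepsilon(\nu+4\delta)(1-\nu+\delta)-\gamma^2/2 .$$
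Here $4(\nu+4\delta)(1-\nu+\delta)\le(1+5\delta)^2$.

In both cases, (9) bounds the regret by $(1+O(\delta))\varepsilon$, with an absolute implied constant. Rescaling $\varepsilon$ and then letting $\delta\to0$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

### A. The Weights

Increasing a weight can only decrease the numbers $\rho_i$. Hence $w_i(\rho_i+\delta)\le1.1$ throughout Step 3, and in particular $w_i\le1.1/\delta$. The loop therefore ends after $O\big(n\ln(2+\max_i\|\mathbf p_i\|^2/\delta)\big)$ updates, which gives the operation count.

On termination, $w_i(\rho_i+\delta)\ge1$ for all $i$, and $Q=M(I+M)^{-1}$ satisfies
$$\mathrm{Tr}\,Q\le0.05+1.1b<c .$$

### B. The Selection

We show that after $k$ deletions, $(M^{-1})_{TT}+(1-k/c)I$ is positive definite and its inverse has trace $\Phi<c$. For $k=0$, the inverse is $Q$.

Assume the assertion for $k$, and let $\theta_i<c$ be the eigenvalues of the inverse. The next matrix $\Theta$ in Step 4 has positive eigenvalues $\theta_i'=\theta_i/(1-\theta_i/c)$, so $\theta_i'-\theta_i=\theta_i\theta_i'/c$. With $P=\sum_i\theta_i\theta_i'$, its trace is $\Phi'=\Phi+P/c$. By Cauchy–Schwarz,
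$$\mathrm{Tr}\,\Theta^2=P+\frac1c\sum_i\theta_i\theta_i'^2\ge P+\frac{P^2}{c\Phi}=\frac{P\Phi'}\Phi .$$
By block inversion, deleting $j$ lowers the trace of the inverse by $(\Theta^2)_{jj}/\Theta_{jj}$. For the best $j$, this is at least $\mathrm{Tr}\,\Theta^2/\Phi'\ge P/\Phi>P/c$. This completes the induction.

At the end, $(M^{-1})_{TT}\succeq\frac{\kappa+1-c}cI$. With $A=I-B_0$, the matrix $A^\top MA$ is the Schur complement $((M^{-1})_{TT})^{-1}$ padded with zeros. Hence
$$\|A^\top MA\|_2\le\frac c{\kappa+1-c}. \tag{10}$$

### C. The Regret

Fix $\lambda\le\bar\lambda$, and let $V=V_\lambda$ and $D_i=\mathrm{dist}(\mathbf p_i,V)^2$. Put
$$V'=(I+M)^{-1/2}V,\qquad Y_i=\|P_{V'}(I+M)^{-1/2}\mathbf p_i\|^2\le\rho_i .$$
Since $(I+M)^{-1/2}$ is a contraction, $D_i\ge\rho_i-Y_i$. In addition,
$$\frac1n\sum_iw_iY_i\le\mathrm{Tr}(P_{V'}Q)/b\le K/b .$$

For $0\le Y\le u$, $u>0$ and $Z\ge0$, convexity gives
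$$e^{-\lambda(u-Y)}-e^{-\lambda u}\le Y/u,\qquad e^{-\lambda u}-e^{-\lambda(u+Z)}\le Z/(eu).$$
Taking $u=\rho_i+\delta$ and using $\lambda\delta\le1/5$, we obtain, for any $Z_i\ge0$,
$$\frac1n\sum_i\big(e^{-\lambda(\rho_i-Y_i)}-e^{-\lambda(\rho_i+Z_i)}\big)\le e^{1/5}\Big(\frac Kb+\frac1{en}\sum_iw_iZ_i\Big). \tag{11}$$

*(a)* The squared residuals of $B_0P_V$ are $D_i+Z_i$, where $Z_i=\|P_VA^\top\mathbf p_i\|^2$. The loss $e^{-\lambda D}-e^{-\lambda(D+Z)}$ is nonincreasing in $D$, so the regret is at most the left side of (11). By (10), $\frac1n\sum_iw_iZ_i\le1.5K/b$. The regret is thus at most
$$\frac{2e^{1/5}(1+1.5/e)K}{\kappa+1}<\frac{4K}{\kappa+1}.$$

*(b)* The residual of $B_0Q$ is $(I-Q)\mathbf p_i+QA^\top\mathbf p_i$. By convexity in each coordinate of an eigenbasis of $Q$, its squared norm is at most $\rho_i+Z_i$, where $Z_i=\mathbf p_i^\top AQA^\top\mathbf p_i$. The regret is again at most the left side of (11). By (10) and $c\le0.3(\kappa+1)$,
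$$\frac1n\sum_iw_iZ_i\le\frac cb\cdot\frac c{\kappa+1-c}\le1.03\sqrt{\frac K{\kappa+1}}.$$
The claim follows because $e^{1/5}(2+1.03/e)<3$.

*(c)* Take $\kappa=\lfloor4K/\varepsilon\rfloor$. If $\kappa\ge d$, select all features. Otherwise apply (a) along a sequence $\bar\lambda\to\infty$. Some feature set occurs infinitely often, and it serves every $\lambda>0$.

For the lower bound, use Lemma 1 with the parameters (5), $\eta=1/R$, $J=\lceil1/\varepsilon\rceil-1$, $\alpha_0=0$ and $\alpha_j=1/J$. A set of fewer than $JK$ features misses one of the $JK$ blocks, say a block belonging to $U_j$. Every model supported on that set then has $x_j\ge1/K$. By (3), its regret at $\lambda_j$ is at least $1/J-o(1)$ as $R\to\infty$, which exceeds $\varepsilon$ for large $R$. ∎
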